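# Linear Mixed Models for Learning the Complete Hidden Causal Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for structure learning with hidden variables usually either describe only the relations among the observed variables, or recover hidden variables under conditions on their children. We study Gaussian linear mixed models in which every causal coefficient varies independently from one observation to the next. We prove that, outside a proper algebraic set of parameters, the observed distribution identifies the entire causal graph, hidden variables included, and the mean and variance of every coefficient. The acyclic graph is arbitrary, the number of hidden variables is unknown, and one observed variable suffices. Only two ambiguities remain: the scale of each hidden variable, and an explicit reversal of hidden subgraphs that act as the private noise of one variable. Up to these, the true model is the unique smallest one that fits, and it can be learned consistently. The proof rests on an arithmetic result valid for all polynomial systems with Gaussian noise: the observed moments determine the small-noise limit of the system. We also show that causal directions and total effects among the observed variables are identified for all parameter values.

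## 1 Introduction

Hidden variables are the main obstacle to learning a causal structure from observational data. Conditional independencies constrain the relations among the observed variables but say little about the hidden ones (Spirtes et al., 2000). Additive-noise (AN) models identify the whole graph when nothing is hidden (Hoyer et al., 2009; Peters et al., 2014). Chicharro, Panzeri and Shpitser (2019) asked how much the form of the equations can reveal when hidden variables are allowed. They introduced conditionally-additive-noise (CAN) models and a criterion that infers a potential cause from an asymmetry of conditional variances. Their examples were Gaussian linear mixed models (LMMs), in which a random coefficient breaks the symmetry of an otherwise linear Gaussian system.

Those examples raise a natural question. If one random coefficient can orient one pair of variables, how much is revealed when all coefficients are random? This is the generic case of the LMM class. It describes a population in which no causal effect is exactly the same for all individuals. No equation is then conditionally additive in any of its parents.

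We show that essentially everything is revealed, and we do so in four steps. First, we prove that the distribution of any polynomial system with Gaussian noise determines its small-noise limit. Second, we use this limit to identify the complete graph and all parameters of a generic LMM, and we describe the remaining ambiguity exactly. The theorem covers confounded causes, hidden mediators, hidden variables with one child, and hidden networks of any size behind a single observed variable. Third, we give a consistent learning procedure that needs no bound on the number of hidden variables. Fourth, we identify the causal relations among the observed variables without any genericity condition. None of these results uses instruments, interventions, several environments, or repeated measurements of an individual.

Section 2 defines the models and reviews earlier results. Section 3 introduces the small-noise series, and Section 4 contains the identifiability theorem. Section 5 gives examples, and Section 6 treats causal effects without faithfulness. The longer proofs are in the Appendix.

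## 2 Previous work on mixed models and hidden variables

Let $\mathcal G$ be a directed acyclic graph whose nodes form a labelled observed set $\mathbf O\neq\emptyset$ and a hidden set $\mathbf H$. Every hidden node is taken to be an ancestor of an observed node, since other hidden nodes have no effect on the data. We add a node $0$ with $V_0=1$, and a *noise edge* $(0,v)$ for every other node $v$. The original edges are called *arrows*. The set $\mathcal E$ contains both arrows and noise edges. A Gaussian LMM has the equations

$$
V_v=A_{0v}+\sum_{u\in\mathbf{Pa}_v}A_{uv}V_u,\qquad A_e\sim\mathcal N(b_e,s_e)\quad(e\in\mathcal E).\tag{1}
$$

The $A_e$ are mutually independent and are drawn anew for each observation. We write $\theta=(b,s)$. Noise edges have $s_e>0$. An arrow has a fixed coefficient if $s_e=0$. The model is *fully random* if all $s_e>0$.

A *$v$-path* is a directed path from $0$ to $v$, regarded as a set of edges. Let $\mathcal P_v$ be the set of $v$-paths. Solving Eq. 1 gives

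$$
V_v=F_v(A),\qquad F_v(a)=\sum_{P\in\mathcal P_v}a^P,\qquad a^P=\prod_{e\in P}a_e.\tag{2}
$$

We observe only the distribution of $F(A)$, where $F=(F_o)_{o\in\mathbf O}$.

The variance of $V_v$ given its parents is $s_{0v}+\sum_u s_{uv}V_u^2$. It is constant in $V_u$ exactly when the coefficient of $V_u$ is fixed. Chicharro et al. (2019) use constant conditional variances, under a faithfulness assumption, to conclude that one observed variable either causes another or shares a hidden cause with it. Later work on additive models finds further directions and effects in the presence of hidden variables (Maeda and Shimizu, 2021; Schultheiss and Bühlmann, 2024; Pham et al., 2026). These results do not recover the graph among the hidden variables.

That graph has mostly been studied with fixed coefficients, for example by assuming that hidden variables have pure observed indicators (Silva et al., 2006). For linear non-Gaussian models, Adams et al. (2021) gave graphical conditions for unique identification, and Dai et al. (2026) characterized distributional equivalence for arbitrary graphs. The limits of that class are therefore known. A hidden variable with one child cannot be detected, and the effect of a confounded cause need not be identified (Hoyer et al., 2008; Salehkaleybar et al., 2020).

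Heterogeneity has also been used for identification. Coefficient distributions can be recovered with exogenous regressors or instruments (Beran and Hall, 1992; Masten, 2018). Heteroscedasticity driven by observed auxiliary variables can overcome confounding (Lewbel, 2012; Zou et al., 2026). Shimizu and Bollen (2014) infer causal directions with individual-specific intercepts. These approaches also target relations among observed variables.

Finally, Eq. 2 is a polynomial transformation of a Gaussian vector. The distribution of such a transformation does not always determine the polynomial up to rotation (Grünbaum, 1975). The recovery theorems of Chen et al. (2022) require many more outputs than Gaussian sources. In Eq. 2 there is one source per edge, and there may be only one output.

## 3 The small-noise series

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$ and let $\Phi:\mathbb R^n\to\mathbb R^d$ be a polynomial map. The observed variables have the form $\Phi(Z)$ in every acyclic system with polynomial equations and Gaussian noise. This includes LMMs and polynomial AN and CAN models, with any hidden variables.

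**Definition 1** *Small-noise series:* 'Let $g(t)$ be the unique vector of formal power series in $t=(t_1,\dots,t_d)$ with $g(0)=0$ and $g=\nabla(t\cdot\Phi)(g)$. The small-noise series of $\Phi$ is $S(t)=t\cdot\Phi(g(t))-\tfrac12\sum_i g_i(t)^2$.'

Coefficient by coefficient, $S$ is the limit as $\epsilon\to0$ of the rescaled cumulant series $\epsilon\log\mathbb E\exp\{t\cdot\Phi(\sqrt\epsilon Z)/\epsilon\}$. It describes an experiment in which all sources of randomness are turned down together. The data are generated at $\epsilon=1$ only, yet they determine this limit.

**Theorem 1** *The distribution determines the small-noise series:* 'Let $\Phi$ and $\Phi'$ be real polynomial maps into $\mathbb R^d$, of any degrees and in any numbers of variables. If $\Phi(Z)$ and $\Phi'(Z')$ have the same joint moments, then $S=S'$.'

Proof of Theorem 1: See Appendix.

The proof is arithmetic. A cumulant of a Gaussian polynomial is a sum over connected graphs, whereas a coefficient of $S$ is a sum over trees. If the polynomial is first raised to a prime power $p$, only the trees survive in the $k$-th cumulant modulo $p^k$. Reduction modulo primes has been used to study vanishing moments (van den Essen et al., 2011; Derksen et al., 2017). The idea that it exposes a classical limit comes from the theory of differential operators in positive characteristic (Kontsevich, 2009).

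Theorem 1 has no exceptional cases. If $J$ is the Jacobian of $\Phi$ at $0$, then $S(t)=t\cdot\Phi(0)+\frac12t^\top JJ^\top t+\cdots$. Thus the distribution of any polynomial Gaussian system determines its noise-free observed values and the covariance matrix of its linearization. For LMMs we will use the whole series.

## 4 Fully random models

### 4.1 Equivalent models

Two operations leave the observed distribution unchanged. The first is *rescaling* the hidden variables. It replaces $A_{uv}$ by $(c_v/c_u)A_{uv}$, where all $c_v\neq0$ and $c_v=1$ on $\mathbf O\cup\{0\}$. The second is a form of the twist of Whitney (1933).

**Definition 2** *Fans and their reversal:* 'A nonempty set $K\subseteq\mathbf H$ is a fan with apex $v\notin K$ if every $u\in K$ has an arrow $u\to v$, and every other arrow touching $K$ has both ends in $K$. To reverse the fan, reverse all arrows inside $K$, keeping their coefficients, and exchange $A_{0u}$ with $A_{uv}$ for every $u\in K$.'

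A fan receives no input from the rest of the system and acts only on its apex. It is a part of the noise of that variable. In particular, it neither confounds nor mediates any relation between variables outside it.

**Definition 3** *Equivalence:* 'Two LMMs are equivalent if they are related by relabelling hidden variables, rescaling them, and reversing fans.'

**Proposition 1** *Equivalent models are indistinguishable:* 'Equivalent LMMs have the same observed distribution, also under any intervention on observed variables.'

Proof of Proposition 1: Rescaling multiplies each $V_v$ by $c_v$. A fan $K$ adds to the equation of its apex $v$ the sum of $A^P$ over the $v$-paths through $K$. Reversal traverses each such path backwards and keeps its product. Hence the equations of all variables outside $K$ are unchanged. $\Box$

### 4.2 Identifiability of the complete structure

Define the dimension of a graph by

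$$
\dim\mathcal G=2|\mathcal E|-|\mathbf H|=2\,\#\{\text{arrows}\}+2|\mathbf O|+|\mathbf H|.
$$

This is the number of parameters left after the noise variance of each hidden variable is rescaled to one. Every arrow counts twice, whether or not its variance vanishes.

**Theorem 2** *Identifiability with arbitrary hidden structure:* 'For every graph $\mathcal G$ there is a nonzero polynomial $\Delta_{\mathcal G}$ with the following property. Let $(\mathcal G,\theta)$ be fully random with $\Delta_{\mathcal G}(\theta)\neq0$. Let $(\mathcal G',\theta')$ be any Gaussian LMM with the same observed moments. Then either $\dim\mathcal G'>\dim\mathcal G$, or the two models are equivalent.'

Proof of Theorem 2: See Appendix.

The second model may have fixed coefficients and arbitrarily tuned parameters. The condition on the first model plays the role that faithfulness plays for conditional independencies.

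**Assumption 1** *Faithfulness for mixed models:* 'The model is fully random and $\Delta_{\mathcal G}(\theta)\neq0$.'

For each graph, the assumption holds on an open set of parameters of full Lebesgue measure. It is therefore stable under small changes of the mechanisms.

**Corollary 1** *The equivalence class:* 'Two models that satisfy Assumption 1, of any sizes, have the same observed distribution if and only if they are equivalent. If there is no fan, the whole graph and all means and variances are identified up to the labels and scales of the hidden variables.'

Proof of Corollary 1: Apply Theorem 2 with the model of larger dimension as $(\mathcal G,\theta)$. Proposition 1 gives the converse. $\Box$

The proof of Theorem 2 runs as follows. Definition 1 attaches a series $g_e(t)$ to each edge $e$. The derivatives of $S$ with respect to $b_e$ and $s_e$ are proportional to $g_e$ and $g_e^2$. For generic parameters, $S$ determines the linear span $W$ of these series. We then continue $g(t)$ along a complex algebraic curve. For each path to an observed node, this curve has a branch on which the coordinates of that path diverge and all others stay bounded. Each such branch defines a linear functional on $W$. These functionals generate cones that any two models with the same $S$ must share, and the extreme rays of the cones are the paths. The paths in turn determine the graph up to fan reversal.

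### 4.3 Learning from samples

Given $N$ independent observations, put $k_N=\lfloor\log\log N\rfloor$. Let $\Theta_{\mathcal G}(M)$ be the set of parameters with $|b_e|\le M$, $1/M\le s_e\le M$, and $s_{0h}=1$ for $h\in\mathbf H$. Accept a model $(\mathcal G',\theta')$ if

- $\dim\mathcal G'\le k_N$ and $\theta'\in\Theta_{\mathcal G'}(\log N)$, and
- each of its observed moments of order at most $k_N$ is within $N^{-1/4}$ of the empirical moment.

Return an accepted model of least dimension, if there is one.

**Proposition 2** *Consistent structure learning:* 'Under Assumption 1, almost surely, the returned graph is for all large $N$ the graph of a model equivalent to the true one. The distance from the returned parameters to those of the equivalent models tends to zero.'

Proof of Proposition 2: See Appendix.

This procedure establishes consistency only. We make no claim about its computational cost or its accuracy at moderate sample sizes.

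## 5 Examples

Table 1 lists four fully random systems. In the first three, Corollary 1 identifies the complete model. In the fourth, $\{U_1,U_2,U_3\}$ is a fan, and the only alternative graph replaces the fork $U_2\leftarrow U_1\to U_3$ by a collider.

**Table 1.** Examples of identification. Variables not listed as observed are hidden.

| | Observed | Arrows | Dimension | Graph identified |
|---|---|---|---|---|
| A | $X,Y$ | $U\to X,\ U\to Y,\ X\to Y$ | 11 | Yes |
| B | $X,Y$ | $U\to X,\ U\to M,\ X\to M,\ M\to Y$ | 14 | Yes |
| C | $Y$ | $U_1\to U_2\to Y,\ U_1\to U_3\to Y$ | 13 | Yes |
| D | $Y$ | those of C, and $U_1\to Y$ | 15 | Up to one reversal |

None of these systems has a conditional independence among its observed variables. With fixed coefficients and non-Gaussian noise, the effect of $X$ on $Y$ in A is not identified, B cannot be distinguished from A, and C and D cannot be distinguished from a single noise variable.

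The smallest case can be checked by hand. Let $Y=AU+\xi$ with $A\sim\mathcal N(b,s)$, $U\sim\mathcal N(\mu,1)$ and $\xi\sim\mathcal N(m,v)$. Then

$$
\log\mathbb Ee^{tY}=S(t)-\tfrac12\log(1-st^2),\qquad
S(t)=mt+\frac{vt^2}2+\frac{2b\mu t+(b^2+s\mu^2)t^2}{2(1-st^2)}.
$$

The small-noise series is the rational part of the cumulant function, in agreement with Theorem 1. The distribution determines $s$, $m$, $v$, $b\mu$ and $b^2+s\mu^2$. Hence it determines $(b/\sqrt s,\mu)$ up to a common sign and an exchange. The sign is a rescaling of $U$, and the exchange is the reversal of the fan $\{U\}$.

Some parameters must be excluded in Theorem 2. If all coefficients are fixed, the model is linear Gaussian. Exceptions also exist among fully random models. In $Y=A_1U_1+A_2U_2+\xi$ with unit variances, a common rotation of the mean vectors of $(A_1,A_2)$ and $(U_1,U_2)$ preserves the distribution and generally gives an inequivalent model.

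The alternative $\dim\mathcal G'>\dim\mathcal G$ is needed as well. Part of any noise term can be moved into a new hidden parent with a fixed coefficient.

## 6 Causal effects without faithfulness

For relations among observed variables, Assumption 1 can be dropped. Let $X=V_x$ and $Y=V_y$ be distinct observed variables. The total effect $T$ of $X$ on $Y$ is the sum, over directed paths from $x$ to $y$, of the products of their coefficients. It is a random variable: setting $X$ to $c$ changes $Y$ into $Y+T(c-X)$.

Call $x$ *dominant* if $V_x$ has strictly larger degree than each of its proper ancestors, as a polynomial in the Gaussian sources. In a fully random model the degree of $V_v$ is the length of the longest $v$-path, so every node is dominant. The next result reads effects from extreme values, in the spirit of Gnecco et al. (2021), who treat fixed coefficients and heavy-tailed noise.

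**Theorem 3** *Total effects under arbitrary confounding:* 'If $x$ is dominant in a Gaussian LMM, then for every $k\geq1$

$$
\mathbb E[T^k]=\lim_{n\to\infty,\ n\text{ even}}\frac{\mathbb E[Y^kX^{n-k}]}{\mathbb E[X^n]}.\tag{3}
$$

Consequently, all fully random models with a given observed distribution agree on the ancestral relations among the observed variables, on all moments of each total effect, and on $\mathbb E[Y\mid do(X=c)]$.'

Proof of Theorem 3: A nonzero polynomial of degree $D$ in standard Gaussian variables has $L^n$ norm of exact order $n^{D/2}$. The upper bound follows monomial by monomial. For the lower bound, take a unit vector $\omega$ at which the leading form is nonzero. For large $n$, the polynomial has absolute value at least $cn^{D/2}$ on the unit ball around $\sqrt n\,\omega$, and this ball has probability at least $e^{-Cn}$.

Let $\mathcal A$ consist of $x$, its ancestors and $0$. By dominance, $\|V_u\|_n/\|X\|_n\to0$ for $u\in\mathcal A\setminus\{x\}$. Cutting each $y$-path at its last node in $\mathcal A$ gives $Y=\sum_{u\in\mathcal A}T_uV_u$, with $T_x=T$. The $T_u$ involve only edges that end outside $\mathcal A$, so they are jointly independent of $(V_u)_{u\in\mathcal A}$. Expand $Y^k$. By Hölder's inequality,

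$$
\frac{|\mathbb E[V_{u_1}\cdots V_{u_k}X^{n-k}]|}{\mathbb E[X^n]}\le\prod_{j=1}^k\frac{\|V_{u_j}\|_n}{\|X\|_n}.
$$

This tends to zero unless every $u_j=x$, which proves Eq. 3. In a fully random model, $\mathbb E[T^2]>0$ exactly when $x$ is an ancestor of $y$. Finally, $T$ is independent of $X$, so $\mathbb E[Y\mid do(X=c)]=\mathbb EY+(c-\mathbb EX)\,\mathbb ET$. $\Box$

Theorem 3 also applies to systems with fixed coefficients. In Figure 1B of Chicharro et al. (2019), a Gaussian variable confounds $X$ and $Y$, and a second Gaussian parent acts on $X$ through a random coefficient. Their criterion finds a potential cause after conditioning on the confounder. There $X$ has degree two and its ancestors have degree one. Eq. 3 therefore gives the causal coefficient itself, even if the confounder is hidden.

## 7 Conclusions

Independent variation of causal effects between individuals makes the hidden part of a linear system identifiable. For generic Gaussian LMMs, one observational distribution gives the number of hidden variables, all arrows and all coefficient distributions, up to rescaling and fan reversal. Both ambiguities are real, and neither affects an intervention on observed variables.

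The result depends on the coefficients being independent and Gaussian, and the proof does not give $\Delta_{\mathcal G}$ explicitly. We have not decided whether a strictly larger, fully random but unfaithful model can reproduce a faithful distribution. By Theorem 3, such a model would have the same observed ancestral relations and the same moments of total effects. We also leave open the equivalence classes of models that mix fixed and random coefficients. Theorem 1 applies to these models, and to polynomial AN and CAN models with Gaussian noise, without change.

## Appendix

### Proof of Theorem 1

Replacing $\Phi$ by $u\cdot\Phi$, for each $u\in\mathbb R^d$, reduces the statement to scalar polynomials $f$ and $f'$. Let $x_1,\dots,x_k$ be copies of the argument of $f$, with gradients $\nabla_1,\dots,\nabla_k$. Define

$$
\mathcal T_k(f)=\sum_{\Gamma\text{ tree on }\{1,\dots,k\}}\Big(\prod_{ij\in\Gamma}\nabla_i\cdot\nabla_j\Big)f(x_1)\cdots f(x_k)\Big|_{x_1=\dots=x_k=0}.
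$$

Then $S(t)=\sum_{k\ge1}\mathcal T_k(f)t^k/k!$. This is the classical tree expansion (compare Bass et al., 1982), and we recall the argument. Form the exponential generating series of rooted trees with one extra gradient at the root. Deleting the root and applying Taylor's formula shows that it solves $g=t\nabla f(g)$. The same deletion without the extra gradient gives $\sum_k k\mathcal T_k(f)t^k/k!=tf(g)$. Finally, $f(g)=dS/dt$.

*Step 1: cumulants.* For a multi-index $\alpha$ write $D^\alpha=\partial^\alpha/\alpha!$. These operators commute and preserve polynomials over any ring. For a polynomial $h$ put

$$
\tilde h(x)=\mathbb Eh(x+Z)=e^{\nabla\cdot\nabla/2}h(x)=\sum_\alpha\mathbb E[Z^\alpha]\,D^\alpha h(x).
$$

We have $\mathbb E\prod_ih(x_i+Z)=\prod_{i<j}e^{\nabla_i\cdot\nabla_j}\prod_i\tilde h(x_i)$, and $e^{\nabla_i\cdot\nabla_j}=\sum_\alpha\alpha!\,D_i^\alpha D_j^\alpha$. So $\mathbb E[h(Z)^k]$ is a finite sum over families of multi-indices $\alpha_{ij}=\alpha_{ji}$. Each term factorizes over the components of the graph $\{ij:\alpha_{ij}\ne0\}$. The $k$-th cumulant is therefore the sum over connected graphs:

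$$
\kappa_k(h(Z))=\sum_{(\alpha_{ij})\text{ connected}}\ \prod_{i<j}\alpha_{ij}!\ \prod_{i=1}^k\Big(\prod_{j\ne i}D^{\alpha_{ij}}\tilde h\Big)(0).\tag{4}
$$

*Step 2: a congruence.* Let $\mathcal R\subset\mathbb R$ be the ring generated by the coefficients of $f$ and $f'$. We claim that, for every odd prime $p$,

$$
\kappa_k\big(f(Z)^p\big)\equiv(p!)^{k-1}\,\mathcal T_k(f)^p\pmod{p^k\mathcal R}.\tag{5}
$$

Take $h=f^p$. Then $h\equiv\phi(x^p)$ modulo $p$, where $x^p$ is taken coordinatewise and the coefficients of $\phi$ are the $p$-th powers of those of $f$. From $(1+y)^{pm}\equiv(1+y^p)^m$ we obtain two rules modulo $p$, valid for any polynomial $\psi$ over $\mathcal R$:

- $D^\alpha[\psi(x^p)]\equiv0$ unless $p$ divides every entry of $\alpha$.
- $D^\alpha[\psi(x^p)]\equiv(\partial_r\psi)(x^p)$ if $\alpha$ is $p$ times the $r$-th unit vector.

For $m\geq1$, the Gaussian moment of order $pm$ is either zero or $(pm-1)!!$ with $m$ even. In both cases it is divisible by $p$. Together with the first rule, this gives $\tilde h\equiv\phi(x^p)$.

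In a term of Eq. 4, call a vertex $i$ *good* if all its $\alpha_{ij}$ are divisible by $p$, and *bad* otherwise. By the first rule, the factor of each bad vertex is divisible by $p$. Suppose there is a bad vertex, and root a spanning tree at it. Each good vertex then has its own edge towards the root, and $p$ divides the factor $\alpha_{ij}!$ of that edge. The term is thus divisible by $p^k$.

If all vertices are good, write $\alpha_{ij}=p\beta_{ij}$. The factorials are divisible by $p^{\sum_{i<j}|\beta_{ij}|}$. By connectedness the exponent is at least $k-1$. Equality holds only if the graph is a tree and each nonzero $\beta_{ij}$ is a unit vector. By the second rule, these terms sum to $(p!)^{k-1}\mathcal T_k(\phi)$ modulo $p^k$. Since $\mathcal T_k$ is an integer polynomial in the coefficients, $\mathcal T_k(\phi)\equiv\mathcal T_k(f)^p$ modulo $p$. This proves Eq. 5.

*Step 3: conclusion.* The left side of Eq. 5 is the same for $f$ and $f'$. Put $w=\mathcal T_k(f)-\mathcal T_k(f')$. Cancelling $p^{k-1}$ and using $(p-1)!\equiv-1$ gives $w^p\in p\mathcal R$ for every odd prime $p$. If $w\ne0$, every prime is then invertible in the finitely generated ring $\mathcal R[1/(2w)]$. But the quotient of a finitely generated commutative ring by a maximal ideal is a finite field, in which some prime is zero. Hence $w=0$. $\Box$

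### Two lemmas on paths

From now on, a *path* is an $o$-path for some $o\in\mathbf O$. Every edge lies on a path. No $o$-path is a proper subset of another $o$-path.

**Lemma 1** *Potentials:* 'Let $(w_e)_{e\in\mathcal E}$ take values in an abelian group. The sum $\sum_{e\in P}w_e$ depends only on the endpoint of the path $P$ if and only if $w_{uv}=c_v-c_u$ for some $c$ with $c_0=0$. In that case $c$ is unique, and the sum along an $o$-path is $c_o$.'

Proof of Lemma 1: Necessarily $c_v=w_{0v}$. For an arrow $u\to v$, extend both $0\to u\to v$ and $0\to v$ along the same route to an observed node. Comparing the two sums gives $c_u+w_{uv}=c_v$. The converse follows by telescoping. $\Box$

For an LMM, choose real numbers $\tau_e$ with $\tau_e^2=s_e$ and take $\Phi(z)=F((b_e+\tau_ez_e)_e)$. Define power series $a(t)$ and $y(t)$ by

$$
a_e=b_e+s_ey_e,\qquad y_e=\partial_e(t\cdot F)(a).\tag{6}
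$$

Then $g_e=\tau_ey_e$ and $S=t\cdot F(a)-\frac12\sum_es_ey_e^2$. The coefficients of $a$, $y$ and $S$ are polynomials in $\theta$ over $\mathbb Q$. Differentiation gives

$$
\frac{\partial S}{\partial t_o}=F_o(a),\qquad
\frac{\partial S}{\partial b_e}=y_e,\qquad
\frac{\partial S}{\partial s_e}=\frac{y_e^2}2,\qquad
\sum_eg_e^2=2(t\cdot\nabla_tS-S).\tag{7}
$$

In a fully random model, put $q_e=a_ey_e$. Since each monomial $a^P$ is squarefree,

$$
q_e=g_e^2+\frac{b_e}{\tau_e}g_e=\sum_{o}t_o\sum_{P\in\mathcal P_o:\ e\in P}a^P.\tag{8}
$$

So $q$ is a flow. Its net inflow is $0$ at a hidden node and $t_oF_o(a)$ at an observed node $o$.

Call $\theta$ *generic* if its $2|\mathcal E|$ entries are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic.

**Lemma 2** *Testing an identity on a path:* 'Let $\theta$ be generic and let $P$ be an $o$-path. Let $h$ be a polynomial in variables $(x_e)_{e\in\mathcal E}$ such that $h(g(t))$ vanishes on the $t_o$ axis. Suppose that $h$ has degree at most $m$ in $(x_e)_{e\in P}$, and that its part $h_m$ of degree $m$ in these variables involves no other variable. Then $h_m(\sigma)=0$ for all $\sigma\in\{\pm1\}^P$.'

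The condition on degrees holds whenever $h$ has total degree at most $m$.

Proof of Lemma 2: Put $\hat h(a)=h((a-b)/\tau)$ and $r_e=\sigma_e\tau_e$ for $e\in P$. The part $\hat h_m$ of $\hat h$ of degree $m$ in $a_P$ satisfies $\hat h_m(r)=h_m(\sigma)$. Consider the complex variety

$$
C_\theta=\{(a,\lambda):\ b_e=a_e-s_e\lambda\,\partial_eF_o(a)\ \text{ for all }e\}.
$$

We show that $\hat h$ vanishes on $C_\theta$, and then construct points that go to infinity along $P$.

*Step 1: irreducibility.* Let $\mathbb K=\mathbb Q(\theta)$. Eliminating $b$ shows that the coordinate ring of $C_\theta$ over $\mathbb K$ is a localization of the polynomial ring $\mathbb Q[s,a,\lambda]$. Hence $C_\theta$ is irreducible over $\mathbb K$, and its components over $\mathbb C$ are Galois conjugates of one another. The point $(b,0)$ is defined over $\mathbb K$, so it lies on all of them. At this point the Jacobian of the equations with respect to $a$ is the identity. Thus $C_\theta$ is locally a smooth curve, parametrized by the series of Eq. 6 on the $t_o$ axis. There is therefore only one component, and $\hat h$ vanishes on all of $C_\theta$.

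*Step 2: expansion along the path.* Number the edges of $P$ as $1,\dots,k$ and its nodes as $0=u_0,\dots,u_k=o$. Let $z\in\mathbb C^n$ collect the coordinates of $a$ outside $P$, and let $b_z,s_z$ be their parameters.

Let $D_i(z)$ be the sum of the monomials of the directed routes from $u_{i-1}$ to $u_i$ other than edge $i$. These routes have at least two edges, so $\nabla D_i(0)=0$. Put $\tilde a_i=a_i+D_i(z)$. Any $o$-path visits nodes of $P$ in increasing order. If it skips one of them, it makes at most $k-2$ steps between consecutive nodes of $P$. Therefore

$$
F_o=\tilde a_1\cdots\tilde a_k+B(\tilde a,z),
$$

where $B$ has degree at most $k-2$ in $\tilde a$, and $B=0$ if $k=1$. Write $B_{k-2}$ for its part of degree $k-2$.

For $\beta\in\mathbb C^k$, put $w_i=(\beta_i+D_i(z))/r_i$ and $\bar w=k^{-1}\sum_iw_i$. For a large complex number $R$, choose

$$
\tilde a_i=r_i\Big(R+\frac{w_i-\bar w}2\Big),\qquad
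\lambda=\frac{R^{2-k}(1-\bar w/R)}{r_1\cdots r_k}.
$$

Using $\sum_i(w_i-\bar w)=0$, we find

$$
\lambda\,\partial_iF_o=\frac1{r_i}\Big(R-\frac{w_i+\bar w}2\Big)+O(1/R).
$$

Here and below, $O(1/R)$ denotes $1/R$ times a polynomial in $(1/R,\beta,z,s_z)$. The gradient of $F_o$ in $z$, at fixed $a_P$, is $\sum_i(\partial_iF_o)\nabla D_i+\nabla_zB$. Define

$$
D=\sum_i\frac{D_i}{r_i},\qquad
M(\beta,z)=\frac{B_{k-2}(r,z)}{r_1\cdots r_k}-\frac14\sum_iw_i^2-\frac k4\bar w^2.
$$

Since $s_i=r_i^2$, the chosen point lies on $C_\theta$ exactly when

$$
b_P=\beta+O(1/R),\qquad
b_z=z-\operatorname{diag}(s_z)\big(R\nabla D(z)+\nabla_zM(\beta,z)\big)+O(1/R).\tag{9}
$$

We need solutions with $\beta$ and $z$ bounded as $R\to\infty$. If $n=0$, set $1/R=u$ and go to Step 5.

*Step 3: the term $R\nabla D$.* Let $\mathcal Y$ be the closure of $\{(z,\xi,\epsilon):\epsilon\neq0,\ \epsilon\xi=\nabla D(z)\}$. It is irreducible of dimension $n+1$. It contains the origin, because $\nabla D(0)=0$. Hence the zero set of $\epsilon$ on the normalization of $\mathcal Y$ is a nonempty hypersurface.

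A normal variety is smooth in codimension one, and normalization is a finite map. At a general point of this hypersurface we can therefore choose local coordinates $(u,\omega)\in\mathbb C\times\mathbb C^n$ such that $\epsilon=u^j$ for some $j\ge1$, and such that $\omega\mapsto(z,\xi)$ is an immersion at $u=0$. Set $1/R=u^j$. Then $z$ and $\xi=R\nabla D(z)$ are holomorphic in $(u,\omega)$, including at $u=0$. The same is then true of the right sides of Eq. 9.

For $u\ne0$ the matrix $(\partial_\omega z)^\top\partial_\omega\xi=R\,(\partial_\omega z)^\top(\nabla^2D)\,\partial_\omega z$ is symmetric. By continuity it is symmetric at $u=0$. At $(u,\beta,\omega)=0$ put

$$
J_1=\partial_\omega z,\qquad J_2=\partial_\omega\xi+(\nabla_z^2M)J_1.
$$

Then $J_1^\top J_2$ is symmetric and $\ker J_1\cap\ker J_2=0$. The Jacobian of Eq. 9 with respect to $(\beta,\omega)$ is block triangular there, with determinant $\det(J_1-\operatorname{diag}(s_z)J_2)$.

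*Step 4: this determinant is nonzero for some $s_z$.* This is the coordinate lemma for Lagrangian subspaces (Arnold, 1989), whose proof is short. Let $I$ index a maximal independent set of rows of $J_1$. Form a matrix from the rows of $J_1$ in $I$ and the rows of $J_2$ outside $I$. Up to sign, its determinant is the coefficient of $\prod_{i\notin I}(s_z)_i$.

Suppose this matrix annihilates $v$. Then $J_1v=0$, and $J_2v$ is supported on $I$. The identity $J_1^\top J_2v=J_2^\top J_1v=0$ is now a linear relation among independent rows of $J_1$. So $J_2v=0$, and hence $v=0$. The coefficient is therefore nonzero.

*Step 5: conclusion.* Keep $s_i=r_i^2$ on $P$. By the implicit function theorem, there is a nonempty open set of complex $(b,s_z)$ for which Eq. 9 has bounded solutions for all small $u$. In this set choose a point whose entries are algebraically independent over $\mathbb Q(r)$, and call the resulting parameter $\theta^*$. Then $C_{\theta^*}$ has points with $a_P=Rr+O(1)$ and $z=O(1)$ as $R\to\infty$.

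Since $\theta$ is generic, some field automorphism $\psi$ of $\mathbb C$ fixes $r$ and carries $\theta$ to $\theta^*$. Applying $\psi$ to the coefficients of $\hat h$ gives a polynomial that vanishes on $C_{\theta^*}$. Evaluate it at the points just found, divide by $R^m$, and let $R\to\infty$. This gives $\psi(\hat h_m(r))=0$. $\Box$

### Proof of Theorem 2

Assume first that $\theta$ is generic. Let $(\mathcal G',\theta')$ have the same observed moments, with $\dim\mathcal G'\le\dim\mathcal G$. Primes denote the objects of the second model. By Theorem 1, $S=S'$.

*Step 1: two spaces of series.* Let $L$ be the real span of the $g_e$, and let $W$ be the real span of the $g_e$ and the $g_e^2$. We establish three facts.

(a) The $g_e$ are linearly independent. Indeed, if $\sum_e\alpha_eg_e=0$, Lemma 2 gives $\sum_{e\in P}\alpha_e\sigma_e=0$ for all paths $P$ and all signs $\sigma$. Hence $\alpha=0$.

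(b) We have $\sum_ew_eg_e^2\in L$ if and only if $\sum_{e\in P}w_e=0$ for every path $P$. Necessity is Lemma 2 with $m=2$. For sufficiency, Eq. 8 gives $\sum_ew_eq_e=0$. By Lemma 1 these vectors $w$ form a space of dimension $|\mathbf H|$. Therefore $\dim W=\dim\mathcal G$.

By (b), each path defines a linear functional on $W$:

$$
\varphi_P\Big(\ell+\sum_ew_eg_e^2\Big)=\sum_{e\in P}w_e\qquad(\ell\in L).
$$

By Lemma 2, if $P$ is an $o$-path, then $\varphi_P$ annihilates every element of $W$ that vanishes on the $t_o$ axis.

(c) If $x\in W$ and $x^2\in W$, then $x=\sum_e\alpha_eg_e$ lies in $L$. Moreover, at most one $\alpha_e$ is nonzero on each path $P$, and $\varphi_P(x^2)=\sum_{e\in P}\alpha_e^2$. To see this, apply Lemma 2 with $m=4$ to the identity expressing $x^2\in W$. It gives $\varphi_P(x)^2=0$ for every $P$, so $x\in L$ by (b). Now apply Lemma 2 with $m=2$. It gives $(\sum_{e\in P}\alpha_e\sigma_e)^2=\varphi_P(x^2)$ for all $\sigma$, which proves the remaining claims.

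*Step 2: the second model is generic.* A derivation of the field $\mathbb R$ is an additive map $\delta:\mathbb R\to\mathbb R$ that obeys the product rule. Its values on algebraically independent numbers can be prescribed freely. More generally, the restrictions of derivations to a finite list of numbers form a real vector space whose dimension is the transcendence degree of that list over $\mathbb Q$ (Lang, 2002, Chapter VIII).

Apply $\delta$ to each coefficient of $S$. By Eq. 7,

$$
\delta S=\sum_e\Big(\delta(b_e)\,y_e+\tfrac12\delta(s_e)\,y_e^2\Big).
$$

Hence $W=\{\delta S\}$, a description that involves only $S$.

Rescale the second model so that its hidden noise variances equal one. The same formula expresses $\delta S$ linearly in $\delta\theta'$. Therefore

$$
\dim\mathcal G=\dim W\le\operatorname{trdeg}\mathbb Q(\theta')\le\dim\mathcal G'\le\dim\mathcal G.
$$

So the remaining $\dim\mathcal G'$ entries of $\theta'$ are algebraically independent. In particular, the second model is fully random. Rescale its hidden variables once more, by factors algebraically independent over $\mathbb Q(\theta')$. The transcendence degree becomes $2|\mathcal E'|$, so $\theta'$ is now generic.

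Step 1 thus applies to both models, and $W=W'$. By (c), $L=L'$. By (a), $g'=Qg$ for an invertible real matrix $Q$.

*Step 3: the paths agree.* Fix an $o$-path $P$ of $\mathcal G$. For $f\in\mathcal E'$, fact (c) gives

$$
m_f:=\varphi_P\big((g'_f)^2\big)=\sum_{e\in P}Q_{fe}^2\ \geq\ 0.
$$

Also $m_f=\varphi_P(q'_f)$. At each node of $\mathcal G'$ other than $0$ and $o$, the net inflow of $q'$ vanishes on the $t_o$ axis. So the nonnegative flow $m$ is conserved at these nodes. Because $\mathcal G'$ is acyclic, $m$ is a nonnegative combination of indicator vectors of $o$-paths of $\mathcal G'$. Equivalently, $\varphi_P$ is a nonnegative combination of the $\varphi'_{P'}$ with $P'\in\mathcal P'_o$.

By symmetry, $\{\varphi_P:P\in\mathcal P_o\}$ and $\{\varphi'_{P'}:P'\in\mathcal P'_o\}$ generate the same cone. The values of $\varphi_P$ on the $g_e^2$ form the indicator vector of $P$, and no $o$-path contains another. So the $\varphi_P$ span distinct extreme rays, and the same holds for the $\varphi'_{P'}$. There is therefore a bijection $P\mapsto P'$ with $\varphi_P=\mu_P\varphi'_{P'}$ and $\mu_P>0$.

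It follows that the columns of $Q$ indexed by $P$ are supported on $P'$. Since $Q$ is invertible, $|P|\le|P'|$. By symmetry $|P|=|P'|$, and the block of $Q$ on $P'\times P$ is invertible. The last identity in Eq. 7 gives $\sum_eg_e^2=\sum_f(g'_f)^2$. Applying $\varphi_P$ yields $|P|=\mu_P|P'|$, so $\mu_P=1$. By (c), each row of the block then has exactly one nonzero entry, equal to $\pm1$.

Every edge lies on a path, so $Q$ is a signed permutation matrix. Use it to identify $\mathcal E'$ with $\mathcal E$, and change the signs of the $\tau'_e$ so that $g'=g$. Then $\mathcal P'_o=\mathcal P_o$ for every $o$, and hence $F'=F$.

*Step 4: the parameters agree.* By Eq. 7, $F_o(a)=F_o(a')$. By Eq. 8, both $q$ and $q'$ are sums over the paths of $\mathcal G$, and $q-q'$ has zero net inflow at every observed or hidden node of $\mathcal G$. On the other hand,

$$
q_e-q'_e=\Big(\frac{b_e}{\tau_e}-\frac{b'_e}{\tau'_e}\Big)g_e.
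$$

By (a), $b_e/\tau_e=b'_e/\tau'_e$ for every $e$. Thus $a'_e=\gamma_ea_e$ with $\gamma_e=\tau'_e/\tau_e$, and

$$
\sum_{P\in\mathcal P_o}(1-\gamma^P)\,a^P=0.
$$

Fix $P\in\mathcal P_o$. It is the only $o$-path that contains all edges of $P$. Lemma 2 with $m=|P|$ therefore gives $\gamma^P=1$. By Lemma 1 for the multiplicative group of nonzero reals, $\gamma_{uv}=c_v/c_u$ with $c=1$ on $\mathbf O\cup\{0\}$. After this rescaling of the first model, each edge has the same mean and variance in both models.

*Step 5: the graphs agree up to fan reversal.* Let $\mathcal U\subseteq\mathbb R^{\mathcal E}$ be the space of vectors whose sum along a path depends only on its endpoint. It is the same for both graphs. Regard each edge as a coordinate functional on $\mathcal U$. By Lemma 1, the noise edges $x_v=(0,v)$ of $\mathcal G$ form a basis of the dual space, and an arrow $u\to v$ equals $x_v-x_u$. In particular, the graph can be reconstructed from $\mathcal U$ and the set of its noise edges.

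The noise edges of $\mathcal G'$ form another basis $\mathcal B\subseteq\mathcal E$, and every other edge is a difference of two elements of $\mathcal B$. Being a basis, $\mathcal B$ is a spanning tree of the undirected graph underlying $\mathcal G$, including node $0$. The expansion of an edge in this basis is the signed sum along the tree route between its ends. So every edge outside $\mathcal B$ joins two nodes at tree distance two.

Let $K=\{u\neq0:(0,u)\notin\mathcal B\}$. The edge $(0,o)$ is the only $o$-path with one edge, so it is also the noise edge of $o$ in $\mathcal G'$. Hence $K\subseteq\mathbf H$. For $u\in K$, the tree route from $0$ to $u$ passes through one node $v=\pi(u)\notin K$. Its second edge is $u\to v$. Indeed, an arrow $v\to u$ would make $x_u=x_v+(x_u-x_v)$ a sum of two elements of $\mathcal B$, whereas it must be a difference.

Thus $\mathcal B$ consists of the edges $(0,v)$ with $v\notin K$ and the arrows $u\to\pi(u)$ with $u\in K$. The nodes at tree distance two from $u\in K$ are $0$ and the other nodes with the same image under $\pi$. So each nonempty set $\pi^{-1}(v)$ is a fan with apex $v$. These fans are disjoint, and their apexes lie outside $K$. Reversing all of them preserves the paths as sets of edges and makes $\mathcal B$ the set of noise edges. The resulting graph is therefore $\mathcal G'$, up to the labels of hidden nodes, with the same parameters on each edge. The models are equivalent.

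*Step 6: the exceptional set.* There are finitely many graphs $\mathcal G'$ with $\dim\mathcal G'\le\dim\mathcal G$. For each of them, the differences between the moments of the two models are polynomials in $(\theta,\theta')$. By the Hilbert basis theorem, finitely many of these polynomials generate the ideal of all of them. Equivalence of models is a semialgebraic condition. By the Tarski–Seidenberg theorem, the set of $\theta$ for which the conclusion of Theorem 2 fails is semialgebraic. It contains no generic point, so it has empty interior. It therefore lies in the zero set of a nonzero polynomial $\Delta_{\mathcal G}$. $\Box$

### Proof of Proposition 2

The algebraic part of the argument follows Belkin and Sinha (2010).

An observed monomial of order at most $k_N$ has $L^8$ norm at most $(Ck_N)^{Ck_N}=N^{o(1)}$, and there are $N^{o(1)}$ such monomials. The error of each empirical moment therefore has eighth moment at most $N^{-4+o(1)}$. By Markov's inequality, the probability that some error exceeds $N^{-1/4}$ is at most $N^{-2+o(1)}$. By the Borel–Cantelli lemma, the rescaled true model is almost surely accepted for all large $N$. The returned model then has dimension at most $\dim\mathcal G$, and its moments up to order $k_N$ are within $2N^{-1/4}$ of the true ones.

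Fix one of the finitely many graphs $\mathcal G'$ with $\dim\mathcal G'\leq\dim\mathcal G$, and fix $\eta>0$. By the Hilbert basis theorem, there is an order $k$ such that matching the true moments up to order $k$ implies matching all of them. Remove from $\Theta_{\mathcal G'}(M)$ the parameters at distance less than $\eta$ from a model equivalent to the true one. If $\mathcal G'$ carries no equivalent model, nothing is removed.

On the remaining compact set, if it is nonempty, let $\rho(M)$ be the minimum of the largest moment error up to order $k$. By Theorem 2, $\rho(M)>0$. The function $\rho$ is semialgebraic. A semialgebraic function of one variable grows at most polynomially (Bochnak et al., 1998, Section 2.6), so $\rho(M)\ge M^{-c}$ for some $c$ and all large $M$. Since $(\log N)^{-c}>2N^{-1/4}$ for large $N$, no parameter of the remaining set is eventually returned. This holds for each $\mathcal G'$ and each $\eta$, which proves both claims. $\Box$
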